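# Collision Rates of Conflict-Avoiding Bandit Learning in Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MOCA-UCB is a decentralized learning rule for many-to-one matching markets. Each agent repeats her last choice with probability $\lambda$, and otherwise selects the most promising arm that would have accepted her. Its known guarantee is exponential in the number of agents $N$. We ask what fraction of the agents collide before that guarantee applies, when there are few arms with large capacities. In every large market with $K$ arms, the time-averaged fraction is $O(K^2/\log\frac1{1-\lambda})$ after a number of rounds independent of $N$. All regret not caused by collisions is polynomial in the market size and logarithmic in the horizon. The dependence on $\lambda$ is tight over markets and initial states: with seven arms, a fraction $\Omega(1/\log\frac2{1-\lambda})$ can collide for exponentially many rounds, even when agents know their preferences.

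**KEYWORDS:** matching markets, multi-armed bandit, best-response dynamics, collisions

## 1 INTRODUCTION

On a platform for short-term work, a few employers may offer thousands of positions. Workers see who was hired last time, and occasionally move to an employer that looks better and within reach. One vacancy can then attract a crowd, whose departure opens vacancies elsewhere.

Wang, Guo, Yin and Li [13] model this behavior by the MOCA-UCB algorithm, in which a delay parameter $\lambda$ limits simultaneous moves. They prove an agent-pessimal regret bound of order
$$N^5K^2\kappa^{-N^4}\log^2T/\Delta^2,\qquad \kappa=(1-\lambda)\lambda^{N-1}.$$
They point out that $K$ can be very small in their setting. Their bound gains little from this, because it counts a round as lost whenever a single blocking pair exists. A large platform cares about a different quantity: *what fraction of the agents collide, and how much delay makes that fraction small?*

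For each fixed $K\ge7$, we find that the worst-case fraction in large markets is
$$\Theta\left(1\Big/\log\frac1{1-\lambda}\right)\qquad\text{as }\lambda\to1 .$$
Thus enough delay brings every large market close to stability. However, halving the worst-case collision rate requires raising $1-\lambda$ to a constant power.

The upper bound (Theorem 4.1) holds for the unmodified algorithm with bandit feedback, for all preferences, capacities and initial choices. Theorem 4.6 shows that any exponential factor in the regret comes from collisions alone. The lower bound (Theorem 5.1) uses agents who know their preferences and start from a chosen profile.

## 2 RELATED WORK

**Bandit learning.** MOCA-UCB extends the CA-UCB algorithm of Liu et al. [8], whose bound is polynomial when all arms share one ranking and exponential in general. Kong and Li [7] obtain logarithmic regret with polynomial factors in many-to-one markets, using different algorithms with coordinated exploration. Etesami and Srikant [5] study uncoordinated rules, with logarithmic regret in hierarchical markets and slow global convergence in general. To our knowledge, ours are the first guarantees for CA-UCB or MOCA-UCB in general markets that are nontrivial at polynomial horizons.

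**Matching dynamics.** Ackermann et al. [1] and Rudov [12] prove exponential stabilization times for random blocking-pair dynamics when both sides grow. Our lower bound keeps seven arms. We use the cutoff view of matching from Azevedo and Leshno [3]. Çelebi [4] studies best responses to the previous cutoffs without delay, and shows that they may converge or cycle. Westkamp [14] shows that total imbalance cannot increase when cutoffs adjust moderately. Here cutoffs do not adjust moderately, since one vacancy opens an arm to everyone.

Herding on stale information is familiar from load balancing [9]. Penna and Viennot [10] use concentration to trap lazy dynamics of a coordination game near a periodic orbit. Section 5 follows that strategy with a different orbit.

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are $N$ agents and $K$ arms. Arm $j$ has a strict ranking of the agents and a capacity $c_j\ge1$, with $N\le\sum_jc_j$. Agent $i$ has distinct mean rewards $\mu_{i,j}\in[0,1]$, and $\Delta$ is the smallest gap between two means of one agent. All partners are acceptable.

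We use two classical facts about deferred acceptance [6, 11]. When agents propose, the set of rejections does not depend on the order of proposals. When arms propose, in any order, the outcome is the agent-pessimal stable matching $\underline m$.

### 3.2 Online Setting

In round $t$, agent $i$ selects an arm $m_t(i)$. Arm $j$ accepts its top $c_j$ applicants, who receive independent rewards in $[0,1]$. The other applicants *collide* and receive nothing. The regret $\underline R_{T,i}$ is $T\mu_{i,\underline m(i)}$ minus the expected total reward of agent $i$.

Arm $j$ is *plausible* for $i$, written $j\in S_t(i)$, if fewer than $c_j$ agents that it ranks above $i$ selected it in round $t$. This includes arms with a vacant seat, as in [13, Section 7.2]. Three properties are immediate:

- The set $S_t(i)$ is nonempty.
- Agent $i$ is accepted exactly when $m_t(i)\in S_t(i)$.
- If $j$ is plausible for $i$, it is plausible for everyone it ranks above $i$.

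Under MOCA-UCB, the *target* of $i$ in round $t$ is the arm in $S_t(i)$ that maximizes
$$\hat\mu_{t,i,j}+\sqrt{3\ln(t+1)/(2T_{t,i,j})}.$$
Here $T_{t,i,j}$ counts her samples of $j$ so far, $\hat\mu_{t,i,j}$ is their mean, and the index is infinite without samples. Independently with probability $\varepsilon=1-\lambda\in(0,1)$, she *revises* and selects her target in round $t+1$. Otherwise she repeats $m_t(i)$. *Informed* agents use $\mu_{i,j}$ as the index. The initial profile is arbitrary.

Let $\mathrm{Col}_t$ be the number of agents who collide. Let $\mathrm{Blk}_t$ be the number who belong to a blocking pair, that is, who collide or prefer some plausible arm to their own. Write $\langle Z\rangle=\frac1T\sum_{t=1}^T\mathbb E Z_t$, and set
$$n_0=\left\lceil\frac{6\ln(T+1)}{\Delta^2}\right\rceil,\qquad B=n_0+\frac1\varepsilon+2,\qquad \eta=\sqrt{\varepsilon+\frac1N}+\frac{2B}T .$$
For informed agents, take $n_0=0$.

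## 4 UPPER BOUNDS

### 4.1 Collision Analysis

**Theorem 4.1.** *In every market, if $\eta<1$, then*
$$\frac{\langle\mathrm{Col}\rangle}N\le\frac{26K^2}{\ln(1/\eta)},\qquad \frac{\langle\mathrm{Blk}\rangle}N\le\frac{32K^3}{\ln(1/\eta)} .$$

If $N\ge1/\varepsilon$ and $T\ge B/\sqrt\varepsilon$, then $\eta\le4\sqrt\varepsilon$. This horizon does not depend on $N$.

The proof runs deferred acceptance with slightly enlarged capacities. It shows, one rejection at a time, that the rejecting arm is rarely plausible for the rejected agent.

Put $\nu=\eta N$. A *counter* is a pair $X_t=\sum_ix_t(i)$, $Y_t=\sum_iy_t(i)$ of sums of indicators determined by the end of round $t$, such that $x_{t+1}(i)=y_t(i)$ if $i$ revises and $x_{t+1}(i)=x_t(i)$ otherwise. For example, $X$ and $Y$ may count the agents of a fixed set who select and who target a given arm.

**Lemma 4.2.** *For every counter and every $(1/\nu)$-Lipschitz function $\varphi:\mathbb R\to[0,1]$,*
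$$\langle\varphi(X)(Y-X)\rangle\le\nu .\tag{1}$$
*In particular,*
$$\langle Y\,\mathbf 1\{X\le\nu\}\rangle\le2\nu. \tag{2}$$

*Proof.* The increment $\xi=X_{t+1}-X_t$ has conditional mean $\varepsilon(Y_t-X_t)$ and conditional second moment at most $\varepsilon^2N^2+\varepsilon N\le\varepsilon\nu^2$. An antiderivative $\Phi$ of $\varphi$ satisfies
$$\Phi(X_{t+1})-\Phi(X_t)\ge\varphi(X_t)\xi-\xi^2/(2\nu).$$
Summing expectations bounds the left side of (1) by $N/(\varepsilon T)+\nu/2\le\nu$.

For (2), let $\varphi$ equal $1$ up to $\nu$, equal $0$ from $2\nu$ on, and be linear in between. Then $x\varphi(x)\le\nu$, and (1) applies. ∎

A target is a *mistake* if it is not the agent's truly best plausible arm. An agent is *misled* if her latest revision followed a mistaken target. Let $\mathrm{Err}_t$ count the mistakes in round $t$, and let $A_t$ count the agents who are both misled and accepted. A rejected agent learns nothing, so bounding $\mathrm{Err}$ takes more than the usual UCB argument [2].

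**Lemma 4.3.** *In expectation, each agent is misled and accepted in at most $KB$ of the first $T$ rounds. If $\eta<1$, then $\langle\mathrm{Err}\rangle\le7K\sqrt\eta\,N$.*

*Proof.* Call round $t$ exceptional for $i$ if one of her empirical means deviates from its mean by at least the confidence radius. By Hoeffding's inequality and a union bound over arms and sample sizes, this has probability at most $2K(t+1)^{-2}$. In any other round, a mistaken target $j$ has radius above $\Delta/2$, so $T_{t,i,j}<n_0$.

A round in which $i$ is misled and accepted by $j$ is therefore of one of three kinds:

- It is one of her first $n_0$ acceptances by $j$.
- It lies between the $n_0$-th such acceptance and her next revision.
- Her latest revision followed an exceptional round.

The first two kinds contribute at most $n_0+1/\varepsilon$ per arm in expectation. Each exceptional round contributes at most $\varepsilon\cdot(1/\varepsilon)=1$ to the third. The total is at most $KB$, and hence $\langle A\rangle\le KN\eta/2$.

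Now fix $j$. Cut its ranking into at most $2/\sqrt\eta$ consecutive blocks of size at most $b=\lceil\sqrt\eta N\rceil\le2\sqrt\eta N$. Within a block, let $X$ count the misled agents selecting $j$, and let $Y$ count the agents with mistaken target $j$. This is a counter.

If $j$ is plausible for nobody in the block, then $Y=0$. If it is plausible for the whole block, all agents counted by $X$ are accepted, and we use $Y\le Y\mathbf 1\{X\le\nu\}+bX/\nu$. At most one block is of neither type. Summing over blocks and arms and applying (2),
$$\langle\mathrm{Err}\rangle\le K\Big(b+\frac{4\nu}{\sqrt\eta}\Big)+\frac b\nu\langle A\rangle\le7K\sqrt\eta\,N.\qquad∎$$

For an arm $j$ and a set $H$ of agents, let $D_t(j,H)$ count the members of $H$ for whom $j$ is plausible but is not the target.

**Lemma 4.4.** *Fix $j$ and $H$.*

*(a) Suppose $|H|=c_j+2\sigma$ for an integer $\sigma\ge1$, and $j$ ranks $i$ below all of $H$. Then*
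$$\sigma\langle\mathbf 1\{j\in S(i)\}\rangle\le\langle D(j,H)\rangle+3\nu .$$

*(b) The time-averaged expected number of agents accepted by $j$ is at least*
$$\min(c_j,|H|)-\langle D(j,H)\rangle-2\nu.$$

*Proof.* Let $\varphi_k(x)=\min\{1,(k-x)^+/\nu\}$.

(a) Let $H_1$ be the top $c_j+\sigma$ members of $H$, and let $H_2$ be the other $\sigma$. Let $(X^1,Y^1)$ count the agents who select and target $j$, among all agents ranked weakly above the last member of $H_1$. Let $(X^2,Y^2)$ do the same within $H_2$.

If $X^1<c_j$, then $j$ is plausible for all of $H_1$, so $Y^1-X^1\ge\sigma-D(j,H_1)$. By (1),
$$\sigma\langle\varphi_{c_j}(X^1)\rangle\le\langle D(j,H_1)\rangle+\nu .$$
If $j\in S(i)$, then $X^1+X^2<c_j$ and $Y^2\ge\sigma-D(j,H_2)$. The first inequality forces $\varphi_{c_j}(X^1)=1$ or $X^2\le\nu$. Therefore
$$\sigma\mathbf 1\{j\in S(i)\}\le\sigma\varphi_{c_j}(X^1)+Y^2\mathbf 1\{X^2\le\nu\}+D(j,H_2).$$
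Averaging and using (2) proves (a).

(b) Let $k=\min(c_j,|H|)$, and let $(X,Y)$ count all agents who select and target $j$. If $X<k$, then $j$ is plausible for everyone and $Y\ge k-D(j,H)$. So
$$(k-X)^+\le\nu+\varphi_k(X)(k-X)\le\nu+\varphi_k(X)(Y-X)+D(j,H).$$
Arm $j$ accepts at least $k-(k-X)^+$ agents, and (1) completes the proof. ∎

*Proof of Theorem 4.1.* Let $\sigma=\lceil4NK/\ln(1/\eta)\rceil$. Run agent-proposing deferred acceptance with the true preferences and capacities $c_j+2\sigma$. All agents start at their first choice. At each step, one overfull arm rejects its lowest agent, who moves to her next choice. Let $(i_1,j_1),\dots,(i_L,j_L)$ be the rejections, where $L\le NK$. Define
$$f_r=\langle\mathbf 1\{j_r\in S(i_r)\}\rangle,\qquad Z_r=\langle\mathrm{Err}\rangle+3K\nu+f_1+\dots+f_r .$$

At step $r$, arm $j_r$ holds a set $H$ of $c_{j_r}+2\sigma$ agents ranked above $i_r$. An agent counted by $D_t(j_r,H)$ either makes a mistake or has a plausible arm that she prefers to $j_r$. Any such arm rejected her before step $r$. Lemma 4.4(a) thus gives $\sigma f_r\le Z_{r-1}$, that is,
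$$Z_r\le(1+1/\sigma)Z_{r-1}.\tag{3}$$

The final held sets $H_j$ partition the agents, and $\sum_j\min(c_j,|H_j|)\ge N-2K\sigma$. By the same reasoning as above, $\sum_j\langle D(j,H_j)\rangle\le\langle\mathrm{Err}\rangle+\sum_rf_r$. Lemma 4.4(b) now yields
$$\langle\mathrm{Col}\rangle\le2K\sigma+Z_L.\tag{4}$$

By Lemma 4.3, $Z_0\le10K\sqrt\eta N$. Hence $Z_L\le e^{L/\sigma}Z_0\le10K\eta^{1/4}N$. Since $1/N\le\eta^{1/4}$ and $\eta^{1/4}\ln(1/\eta)\le4/e$,
$$\frac{\langle\mathrm{Col}\rangle}N\le\frac{8K^2}{\ln(1/\eta)}+12K\eta^{1/4}\le\frac{26K^2}{\ln(1/\eta)} .$$

For the second bound, let $\Psi_t\in[N,NK]$ be the sum over agents of the position of $m_t(i)$ in her true preference list. Consider a revision by an accepted agent who makes no mistake. It never increases $\Psi$, and it decreases $\Psi$ if she belongs to a blocking pair. Any other revision increases $\Psi$ by at most $K-1$. Telescoping gives
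$$\langle\mathrm{Blk}\rangle\le K\big(\langle\mathrm{Col}\rangle+\langle\mathrm{Err}\rangle+\nu\big).$$
The claim follows from Lemma 4.3 and $\sqrt\eta\ln(1/\eta)\le2/e$. ∎

The logarithm comes from long rejection chains. Without them the rate is polynomial.

**Corollary 4.5.** *Let $L(\sigma)$ be the number of rejections under capacities $c_j+2\sigma$. Let $\eta<1$, $\Gamma\ge0$ and $\sigma_0=\lceil\eta^{1/(2+3\Gamma)}N\rceil$. If $L(\sigma)-L(2\sigma)\le\Gamma\sigma$ for all integers $\sigma\ge\sigma_0$, then*
$$\langle\mathrm{Col}\rangle/N\le14Ke^\Gamma\eta^{1/(2+3\Gamma)}.$$

*Proof.* Let $k=\lceil\log_2(N/\sigma_0)\rceil$. There are no rejections at $\sigma=2^k\sigma_0$. Halve $\sigma$ a total of $k$ times, continuing the same run after each halving. By (3), each stage multiplies $Z$ by at most $e^\Gamma$. So $Z_L\le e^\Gamma(N/\sigma_0)^{3\Gamma/2}Z_0$, and (4) with $\sigma=\sigma_0$ gives the result. ∎

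### 4.2 Regret Analysis

Having few blocking pairs does not by itself imply low regret. We control regret through arm-proposing deferred acceptance.

**Theorem 4.6.** *In every market, for every $\lambda$, $T$ and $i$,*
$$\underline R_{T,i}\le\mathbb E\,\#\{t\le T: i\text{ collides in round }t\}+4N^2K^2B .$$

*Proof.* Run arm-proposing deferred acceptance one offer at a time. An arm offers a seat to its next agent only while it has fewer than $c_j$ holders, and each agent holds her best offer. Call the state just before an offer a *stage*. There are at most $NK$ stages.

Fix a stage $\ell$, and consider the agents who hold an offer at that stage. Let $E^\ell_t$ count those whose held arm is not plausible in round $t$. Let $U^\ell_t$ count those accepted in round $t$ by an arm worse than their held arm.

*First, $E_t^\ell\le U_t^\ell$.* Suppose $j$ is not plausible for $e\ge1$ of its holders. Then it accepts $c_j$ agents ranked above them, all of whom have had an offer from $j$. At most $c_j-e$ of these hold $j$. So at least $e$ hold a better offer and are counted by $U^\ell_t$. Summing over $j$ proves the claim.

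*Second, the total difference is small.* Let $X$ count the agents who are not misled and select an arm worse than their held arm. Let $Y$ count those whose target is such an arm and is not a mistake. This is a counter, with $Y_t\le E_t^\ell$ and $U^\ell_t\le X_t+A_t$. Since $X$ has drift $\varepsilon(Y-X)$, Lemma 4.3 gives
$$\sum_{t\le T}\mathbb E[U_t^\ell-E_t^\ell]\le N/\varepsilon+NKB\le2NKB.\tag{5}$$

Call round $t$ *bad* if $\underline m(i')\notin S_t(i')$ for some agent $i'$. In a bad round, take the first offer of the run whose arm $j$ is not plausible for its recipient, and let $\ell$ be the stage before it. Then $E^\ell_t=0$. Arm $j$ accepts $c_j$ agents who have already had its offer, but it has fewer than $c_j$ holders, so $U_t^\ell\ge1$. Summing (5) over the stages shows that the expected number of bad rounds is at most $2N^2K^2B$.

Agent $i$ has positive expected regret in a round only if she collides or is accepted by an arm worse than $\underline m(i)$. She is accepted while misled in at most $KB$ rounds in expectation. A target worse than $\underline m(i)$ that is not a mistake requires a bad round. The same drift argument, applied to her alone, shows that she selects such an arm while not misled in at most $1/\varepsilon+2N^2K^2B$ rounds in expectation. Adding these terms proves the theorem. ∎

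For example, take $\lambda=1-1/N$. Theorems 4.1 and 4.6 give average regret $O(K^2/\log N)$ per agent and per round, once $T$ exceeds a polynomial in $N$, $K$ and $1/\Delta$.

## 5 LOWER BOUND

**Theorem 5.1.** *For every $\lambda\in(0,1)$ there are $\alpha>0$ and $N_0$ with the following property. For each $N\ge N_0$, there are a market with seven arms and $N$ informed agents, and an initial profile, such that with probability at least $1-e^{-\alpha N}$,*
$$\mathrm{Col}_t\ge\frac N{2000\ln(2/\varepsilon)}\qquad\text{in each of the first }\lfloor e^{\alpha N}\rfloor\text{ rounds}.$$
*Moreover, $\frac1N\sum_i\underline R_{T,i}\ge T/(4000\ln(2/\varepsilon))$ for all $T\le e^{\alpha N}$. For $\lambda\ge1/2$, both $1/\alpha$ and $N_0$ are bounded by a polynomial in $1/\varepsilon$.*

### 5.1 Construction

The market has a spare arm $o$ and two units, each with arms $a_k,b_k,d_k$ for $k=1,2$. When vacancies appear at $a_k$ and $b_k$, the occupants of each rush to the other, which keeps both open. A small group of outsiders then slowly pushes them back, causing collisions throughout. Arm $d_k$ is a timer that starts the same process in the other unit.

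**Parameters.** Set
$$h=\Big\lceil\frac{30}\varepsilon\ln\frac2\varepsilon\Big\rceil,\qquad\theta=\lambda^h,\qquad s=\frac1{10\varepsilon h},$$
$$v=\varepsilon\theta\lambda^{13h-3},\qquad\delta=\frac{1+\lambda}2v,\qquad\beta=\frac{4\theta}\varepsilon,\qquad\zeta=\theta^{16}.$$
Then $20<\varepsilon h\le32\ln(2/\varepsilon)$, $h\le31/\varepsilon^2$ and $\lambda^{h-1}\le(\varepsilon/2)^{28}$. It follows that
$$\theta\le\frac{\lambda\varepsilon^2}{2000h^2},\qquad11h\beta\le\frac1{40h},\qquad\zeta\le v\theta.\tag{6}$$

Let $\omega_n=1-\lambda^n$ and $q_0=1$, and define $q_n=q_{n-1}-\frac\varepsilon{\omega_n}\min(s,q_{n-1})$. Equivalently,
$$\omega_nq_n=\sum_{l=0}^{n-1}\varepsilon\lambda^{n-1-l}(q_l-s)^+.\tag{7}$$
This sequence is nonnegative and decreasing. Let $n^*$ be the first $n$ with $q_n\le s/2$.

**Lemma 5.2.** *We have $q_{8h}\ge1/10$ and $8h<n^*\le11h$. The step $q_{n-1}-q_n$ is at least $1/(20h)$ for $1\le n\le n^*$, and at least $1/(10h)$ for $n=8h$.*

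*Proof.* By the AM–GM inequality, $\omega_l\ge\varepsilon l\lambda^{(l-1)/2}$. So $\varepsilon/\omega_l=\varepsilon+\varepsilon\lambda^l/\omega_l\le\varepsilon+\lambda^{l/2}/l$, and
$$\sum_{l=1}^n\varepsilon/\omega_l\le\varepsilon n+\ln(2/\varepsilon)\le\varepsilon(n+h).$$
Hence $q_{8h}\ge1-9h\varepsilon s=1/10>s$.

Each step is at least $\varepsilon\min(s,q_{n-1})$. This gives both step bounds. It also gives $q_{10h}\le s$, and then $q_{11h}\le\theta s\le s/2$. ∎

**The market.** Each agent has a *home* arm, of which she is a *resident*. Arm $o$ has capacity $N$. Every other arm has capacity equal to its number of residents and ranks them first. Next it ranks its *queue*, which consists of the agents who prefer it to their home. It ranks everyone else last.

An agent's home is always plausible, so she never targets a worse arm. Arm-proposing deferred acceptance shows that $\underline m$ sends everyone home.

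Let $M=\lfloor N/5\rfloor$. We measure masses and queue positions in units of $M$ agents, rounding down. The queues are as follows.

| Arm | Queue, from the top |
|---|---|
| $a_k$ | Total mass $1$. First mass $s$ of residents of $o$, then residents of $b_k$, interrupted by the *gate*. |
| $b_k$ | Total mass $1$. First mass $s$ of residents of $o$, then residents of $a_k$. |
| $d_k$ | The group $W_k$, then the group $G_k$. |

The gate starts just after position $(q_{8h-1}+q_{8h})/2$ and consists of $W_k$ and $V_k$. The three groups are:

- $W_k$ has mass $\theta$ and home $o$. Its members prefer $a_k$ to $d_k$.
- $V_k$ has mass $\delta$ and consists of all residents of $d_k$.
- $G_k$ consists of mass $\theta^2$ of residents of $a_{3-k}$ and mass $\theta^2$ of residents of $b_{3-k}$.

Only the members of $W_1$ and $W_2$ belong to two queues. The queues contain at most $(4+4\theta^2)M\le N$ agents. The remaining agents have home $o$ and rank it first. Assume $M\ge10/\zeta$, so that $N\le6M$.

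### 5.2 Analysis

Consider an arm $e\ne o$. It is plausible for an initial segment of its queue, whose mass $z_t(e)$ we call its *reach*. Let $F_t(e,x)$ be the mass selecting $e$ among the first $x$ of its queue. Let $y_t(e)$ be the mass of its residents selecting other arms. For $x$ at most the queue length,
$$F_t(e,x)<y_t(e)\ \Rightarrow\ z_t(e)\ge x,\qquad F_t(e,x)\ge y_t(e)\ \Rightarrow\ z_t(e)\le x.\tag{8}$$

In this section rounds are numbered from $0$. The *phase* of unit $k$ at time $t$ is $n=(t-7h(k-1))\bmod14h$. Put $x_0=2\delta/(\varepsilon\theta^6)\le\theta$. Time $t$ is *on schedule* if the following hold for both units, with $e\in\{a_k,b_k\}$.

- **(S1)** If $n\le n^*$, then $|z_t(e)-q_n|\le n\beta$.
- **(S2)** If $n>n^*$, then $z_t(e)\le\min\{s,\,2\lambda^{n-n^*}/\varepsilon\}$.
- **(S3)** The reach of $d_k$ is at most $\theta$ if $n<7h-1$, is the whole queue if $n=7h-1$, is at least $\theta$ if $n=8h$, and is at most $x_0$ if $n>8h$.

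By (6) and Lemma 5.2, the schedule has three consequences.

- **(C1)** Arm $a_k$ is plausible for the whole gate in phases below $8h$, and for none of it in the other phases. So $V_k$ and $W_k$ target $a_k$ in phases below $8h$. All of $W_k$ targets $d_k$ in phase $8h$, and mass at most $x_0$ does so in later phases.
- **(C2)** All of $G_k$ targets $d_k$ in phase $7h-1$. Its members can target $d_k$ only in phases $7h-1,\dots,8h$. These are phases $14h-1,0,\dots,h$ of the other unit.
- **(C3)** From phase $n^*$ on, the reaches of $a_k$ and $b_k$ are at most $s$. So all their residents target home in phases $n^*,\dots,14h-2$.

**The initial profile.** For $t<0$, prescribe reaches as follows. Arms $a_k$ and $b_k$ have reach $q_n$ in phases $n\le n^*$, and $0$ afterwards. Arm $d_k$ reaches its whole queue in phase $7h-1$, has reach $\theta$ in phase $8h$, and has reach $0$ otherwise. These values are on schedule.

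At negative times, each agent targets the best of her home and the arms whose prescribed reach covers her. Revisions occur independently at all integer times, which defines a random profile $m_0$. From time $0$ on, targets follow the true rule.

**Concentration.** Let $I$ be either an initial segment of the queue of $e$ or the set of residents of $e$. Then $|I|\le M$. Let $X_t$ and $Y_t$ count its members who select and target $e$. Unrolling the revisions gives
$$X_t=\sum_{r\ge1}\varepsilon\lambda^{r-1}Y_{t-r}+\mathcal E_t .$$
Here $\mathcal E_t$ is a sum of martingale differences, one for each member and each lag $r$, with range at most $\lambda^{r-1}$. The Azuma–Hoeffding inequality gives
$$\mathbb P(|\mathcal E_t|>\zeta M/2)\le2e^{-\varepsilon\zeta^2M/2}.$$

There are at most $7M$ pairs $(e,I)$. So outside an event of probability $14MTe^{-\varepsilon\zeta^2M/2}$, the following holds for all $0\le t<T$, with rounding errors included:

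> $(*)$ Each of $F_t(e,x)$ and $y_t(e)$ is within $\zeta$ of the average of the corresponding target masses, where lag $r$ has weight $\varepsilon\lambda^{r-1}$.

Note that the lags larger than $r$ have total weight $\lambda^r$.

**Lemma 5.3.** *If $(*)$ holds, every time $t<T$ is on schedule.*

*Proof.* Let $t\ge0$, and assume all earlier times are on schedule. Fix a unit $k$ with phase $n$, and let $e\in\{a_k,b_k\}$.

*Condition (S1) for $n=0$.* By (S2) and $8h<n^*\le11h$, the weighted average of the past reaches of $e$ is at most
$$(12h+1)\lambda^{14h-1-n^*}\le13h\theta^3/\lambda\le\varepsilon\theta^2/2.\tag{9}$$
So $F_t(e,1)\le\varepsilon\theta^2/2+\zeta$. By (C2) for the other unit, $y_t(e)\ge\varepsilon\theta^2-\zeta$, which is larger. Thus $z_t(e)=1=q_0$ by (8).

*Condition (S1) for $1\le n\le n^*$.* By (9), the reaches from earlier cycles contribute at most $\theta^2$ to the averages. By Lemma 5.2 and (6), every earlier reach of $e$ in the current cycle is at least $q_n+n\beta$. Hence
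$$|F_t(e,x)-\omega_nx|\le\theta\qquad\text{for }0\le x\le q_n+n\beta.$$

Let $e'$ be the other arm in $\{a_k,b_k\}$. In any round, the mass of residents of $e$ who target another arm is within $\theta+\delta+\theta^2$ of $(z(e')-s)^+$. So (7) and (S1) give
$$|y_t(e)-\omega_nq_n|\le\omega_n(n-1)\beta+2\theta.$$
Since $\omega_n\beta\ge4\theta$, applying (8) at $x=q_n\pm n\beta$ proves (S1). The lower bound is trivial if $q_n<n\beta$.

*Condition (S2).* The phases at time $0$ are $0$ and $7h$. So $n>n^*$ implies $t\ge1$, and round $t-1$ followed the true rule.

By (C3), all residents of $e$ targeted $e$ in that round. So did every accepted member of its queue, since $e$ is her first choice. No accepted agent leaves $e$, and therefore $z_t(e)\le z_{t-1}(e)\le s$.

Let $x=2\lambda^{n-n^*}/\varepsilon$. If $z_{t-1}(e)\le x$, we are done. Otherwise, using $\lambda^{n-n^*}\ge\theta^6$ and (C3),
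$$F_t(e,x)\ge\varepsilon x-\zeta\ge\lambda^{n-n^*}+\zeta\ge y_t(e),$$
and (8) gives $z_t(e)\le x$.

*The upper bounds in (S3).* We always have $y_t(d_k)\le\delta$. If $n<7h-1$, phase $8h$ of the previous cycle gives
$$F_t(d_k,\theta)\ge\varepsilon\theta\lambda^{6h+n-1}-\zeta\ge v-\zeta\ge\delta.$$
If $n>8h$, phase $8h$ of the current cycle gives
$$F_t(d_k,x_0)\ge\varepsilon x_0\theta^6-\zeta\ge\delta.$$
Both bounds follow from (8).

*The lower bounds in (S3).* Let $n\in\{7h-1,8h\}$ and $u=v\theta/(\varepsilon\lambda)\ge\zeta$. By (C1),
$$y_t(d_k)\ge\delta(1-\lambda^{7h-1})-\zeta\ge\delta-2u.$$
The weighted mass of $W_k$ targeting $d_k$ has three parts:

- Phase $8h$ of the previous cycle contributes at most $\lambda v$.
- The later phases of that cycle contribute at most $x_0\lambda^{7h-1}\le2u$.
- Older cycles contribute at most $\theta\lambda^{21h-1}\le u$.

When $n=7h-1$, (C2) bounds the weighted mass of $G_k$ by $2\theta^2\lambda^{13h-2}\le2u$.

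Take $x$ to be the whole queue if $n=7h-1$, and $x=\theta$ if $n=8h$. In both cases $F_t(d_k,x)\le\lambda v+6u$. By (6), $8u<\varepsilon v/2=\delta-\lambda v$. So $F_t(d_k,x)<y_t(d_k)$, and (8) applies. ∎

*Proof of Theorem 5.1.* Residents of the six arms other than $o$ never select $o$, and their number equals the total capacity of those arms. So $\mathrm{Col}_t$ is at least the number of residents of $o$ who select another arm.

Assume $(*)$. At every time, one unit has its phase in $[h,8h-1]$. By (S1), the reaches of its arms $a_k$ and $b_k$ have been at least $s$ for the last $h$ rounds. Therefore
$$\mathrm{Col}_t\ge2\big(s(1-\theta)-\zeta\big)M\ge sM\ge\frac N{60\varepsilon h}\ge\frac N{2000\ln(2/\varepsilon)}.$$

Take $\alpha=\varepsilon\zeta^2/50$ and $T=\lfloor e^{\alpha N}\rfloor$. Then $(*)$ fails with probability at most $e^{-\alpha N}\le0.1$, once $N$ exceeds a polynomial in $1/(\varepsilon\zeta)$. By averaging, some fixed value of $m_0$ gives the collision bound with probability at least $1-e^{-\alpha N}$. For $\lambda\ge1/2$ we have $\theta\ge e^{-2\varepsilon h}\ge(\varepsilon/2)^{64}$, which gives the polynomial dependence on $1/\varepsilon$.

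Finally, choose all means in $[1-s/20,1]$. In each round, the agents' total gain in mean reward over their homes is at most $Ns/20\le0.3sM$. When $\mathrm{Col}_t\ge sM$, the colliding agents lose at least $0.99sM$. The expected total regret per round is therefore at least $sM/2\ge N/(4000\ln(2/\varepsilon))$. ∎

## 6 CONCLUSIONS

### 6.1 Contributions

For informed agents, define the large-market collision rate
$$\rho_K(\lambda)=\limsup_{T\to\infty}\ \limsup_{N\to\infty}\ \sup\ \langle\mathrm{Col}\rangle/N,$$
where the supremum is over markets with $K$ arms and over initial profiles. Adding arms that everyone ranks last does not affect Theorem 5.1. So for all $K\ge7$ and $\lambda\in(0,1)$, Theorems 4.1 and 5.1 give
$$\frac1{2000\ln\frac2{1-\lambda}}\ \le\ \rho_K(\lambda)\ \le\ \frac{52K^2}{\ln\frac1{1-\lambda}}.$$
The same upper bound holds under bandit feedback for any fixed $\Delta>0$. The regret from all causes other than collisions is
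$$O\big(N^2K^2(\Delta^{-2}\log T+(1-\lambda)^{-1})\big).$$

### 6.2 Limitations and Open Questions

The lower bound starts informed agents from a chosen profile. We do not show that learning agents enter this cycle from a random start. We also do not claim that the factor $K^2$ or the number seven is optimal.

Theorem 5.1 still gives superpolynomial stabilization times when $1-\lambda=N^{-\gamma}$ for a small constant $\gamma>0$. For $1-\lambda$ of order $1/N$ and fixed $K$, Theorem 4.1 gives approximate stability in polynomial time. Whether exact stability is also reached in polynomial time remains open.
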